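# Sleeping Combinatorial Bandits: The Exact Order of the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of sleeping combinatorial bandits with $k$ base arms, semi-bandit feedback, and a general reward that is $C$-Lipschitz in the maximum norm. A single anytime algorithm has regret
$$O\big(C\sqrt{kT}\big)\qquad\text{and}\qquad O\Big(\frac{C^2k}{\Delta_{\min}}\log\Big(e+\frac{T\Delta_{\min}^2}{C^2k}\Big)\Big),$$
and we prove matching lower bounds. Under bounded smoothness with modulus $f$, the rate is $\Theta\big(Tf(\sqrt{k/T})\big)$, which answers a question of Abhishek, Ghalme, Gujar and Narahari. To our knowledge, earlier worst-case bounds for Lipschitz rewards lose a factor $\sqrt{\log T}$ even when no arm sleeps.

The algorithm searches over all super-arms and needs the availability sequence to be fixed in advance. Restrictions of both kinds are necessary. If the reward is a black box and rounds and queries number at most $\exp(k^{1/3})$, or if availability reacts to the learner, then the optimal regret for $T\ge k\log k$ is $\Theta(C\sqrt{kT\log k})$.

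## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses one of $k$ arms with unknown means and competes with the best arm. The worst-case regret over $T$ rounds has order $\sqrt{kT}$. The usual upper confidence bound (UCB) rule misses this rate by a factor $\sqrt{\log T}$, and the MOSS rule of Audibert and Bubeck [AB09] attains it.

Two extensions are common in routing, advertising and crowdsourcing. In *sleeping* bandits [KNS10], the set of usable arms changes from round to round. In *combinatorial* bandits [CWYW16], the learner pulls several arms together and earns a possibly nonlinear function of their means. Abhishek, Ghalme, Gujar and Narahari [AGGN21] combined the two. For monotone $C$-Lipschitz rewards, they bound the regret of their algorithm CS-UCB by
$$O\Big(\frac{\sigma C^2k\log T}{\Delta_{\min}}\Big),\qquad O\big(C\sqrt{\sigma kT\log T}\big),\qquad \tilde O\big(Ck^{1/3}T^{2/3}\big),$$
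where $\sigma=\Delta_{\max}/\Delta_{\min}$ is the ratio of the largest gap to the smallest.

Without sleeping, Chen, Wang, Yuan and Wang [CWYW16] obtain the first two bounds with no $\sigma$, up to an additive $O(k\Delta_{\max})$. We take these sharper rates as the ones to beat, and we find the exact order of the regret.

The main obstacle is the size of a super-arm. MOSS saves its logarithm by allowing each confidence interval to fail with constant probability. With a reward such as $\min_{i\in S}\mu_i$, one failure hides the whole set $S$, and a large set is very likely to contain one. A union bound repairs this at the price of $\sqrt{\log k}$. We show that algorithms built on an offline oracle must pay this price, and that an algorithm with full access to the reward function need not.

Section 2 gives the model and lists the results. Section 3 defines the regret and our algorithm. Sections 4 and 5 contain the upper and lower bounds. Section 6 discusses earlier work, and Section 7 concludes. All proofs not given in the text are in the appendices.

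## 2 Model and Assumptions

There are $k\ge2$ base arms. The outcome vectors $X_1,X_2,\ldots\in[0,1]^k$ are i.i.d. with unknown mean $\mu$. The coordinates of one vector may be arbitrarily dependent.

In round $t$ the learner sees a nonempty availability set $A_t\subseteq[k]$ and pulls a nonempty *super-arm* $S_t\subseteq A_t$. It observes $X_{i,t}$ for $i\in S_t$ and earns $R_{S_t}(\mu)$. The functions $R_S:[0,1]^k\to\mathbb R$ are known unless stated otherwise. The number $R_{S_t}(\mu)$ is an expected reward and is not part of the feedback. CS-UCB does not use it either.

We use the three properties considered in [AGGN21].

**Property 1 (Monotonicity).** If $x\le y$ coordinatewise, then $R_S(x)\le R_S(y)$ for all $S$.

**Property 2 (Lipschitz continuity).** For all $S,x,y$, we have $|R_S(x)-R_S(y)|\le C\max_{i\in S}|x_i-y_i|$.

**Property 3 (Bounded smoothness).** There is a nondecreasing $f$ with $f(0)=0$ such that $|R_S(x)-R_S(y)|\le f(\max_{i\in S}|x_i-y_i|)$ for all $S,x,y$.

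The smallest $f$ satisfying Property 3 is subadditive, as one sees by splitting the segment from $x$ to $y$. We therefore assume throughout that $f$ is subadditive. Under Property 2 we take $f(z)=Cz$.

Logarithms are natural. We write $\log^+x=\max\{0,\log x\}$ and
$$\ell(x)=1+\log^+x .$$

### Main Results of the Paper

- Under Property 2 alone, our algorithm CS-LEA has regret $O\big(\frac{C^2k}{\Delta_{\min}}\,\ell\big(\frac{T\Delta_{\min}^2}{C^2k}\big)\big)$ (Theorem 1). Compared with Theorem 1 of [AGGN21], this removes $\sigma$ and monotonicity and reduces the logarithm to its optimal form.
- The same algorithm has regret $O(C\sqrt{kT})$. Under Property 3 alone, it has regret $O(Tf(\sqrt{k/T}))$ (Theorem 2). An instance-independent bound under bounded smoothness was left open in the conclusion of [AGGN21].
- For monotone nonnegative rewards, one call per round to an approximation oracle gives regret $O(C\sqrt{kT\log k})$, even with adaptive availability (Theorem 3).
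- Theorems 1 and 2 are optimal up to universal constants (Theorem 4). The factor $\sqrt{\log k}$ in Theorem 3 is forced by oracle access, and it is separately forced by adaptive availability (Theorem 5).

## 3 The Setting

Let $\mathrm{opt}_A=\max_{\emptyset\ne S\subseteq A}R_S(\mu)$ and $\Delta_t=\mathrm{opt}_{A_t}-R_{S_t}(\mu)$. As in [AGGN21], the *sleeping regret* is
$$\mathcal R(T)=\max_{A_1,\ldots,A_T}\ \mathbb E\sum_{t=1}^T\Delta_t .$$
Thus the availability sequence is arbitrary and unknown to the learner, but it is fixed in advance. We call availability *adaptive* if $A_t$ may instead depend on the earlier rounds.

Given $A$ and a vector $x$, a $(\gamma,\beta)$-oracle returns a nonempty $S\subseteq A$. With conditional probability at least $\beta$, this set satisfies $R_S(x)\ge\gamma\max_{\emptyset\ne S'\subseteq A}R_{S'}(x)$. Here $\gamma,\beta\in(0,1]$ and rewards are nonnegative. The corresponding regret $\mathcal R^{\gamma,\beta}(T)$ has $\gamma\beta\,\mathrm{opt}_{A_t}-R_{S_t}(\mu)$ in place of $\Delta_t$.

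Let $\Delta^\gamma_{\min}$ be the smallest positive value of $\gamma\,\mathrm{opt}_A-R_S(\mu)$ over $\emptyset\ne S\subseteq A\subseteq[k]$. For $\gamma=1$, we write $\Delta_{\min}$ for the smallest positive value and $\Delta_{\max}$ for the largest value.

### Notational Setup

The algorithm has layers $s=0,1,2,\ldots$, with
$$\varepsilon_s=2^{-s},\qquad h_s=k4^s .$$
Each layer keeps its own *store* of observations, and all observations from one round go to a single store. Store $s$ holds $n_i^s$ observations of arm $i$. Their average is $\hat\mu^s_i$, taken to be $0$ if there are none.

Every round is either an *exploration* or an *audit*. The counter $N_i^s\le n_i^s$ counts only the observations that came from explorations. The *risk* of a super-arm in layer $s$ is
$$u_s(S)=\sum_{i\in S}\exp(-N_i^s\varepsilon_s^2).$$
A subscript $t$ refers to round $t$, before its outcomes are observed.

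Comparison with an integral gives
$$\sum_{t=1}^T\min\{1,a/t\}\le a\,\ell(T/a)\qquad(a>0).\tag{1}$$
We also need the standard maximal form of Hoeffding's inequality.

**Observation 1.** *Let $(\mathcal H_t)_{t\ge1}$ be a filtration. Let $\xi_t\in[0,1]$ be $\mathcal H_{t+1}$-measurable with $\mathbb E[\xi_t\mid\mathcal H_t]=\nu$, and let the decision to record $\xi_t$ be $\mathcal H_t$-measurable. Write $n_t$ and $\hat\nu_t$ for the number and the average of the values recorded before time $t$. For every $x>0$ and every $\mathcal H_1$-measurable $N\ge1$,*
$$\mathbb P\{\exists t:\ n_t\ge N,\ \hat\nu_t-\nu\ge x\mid\mathcal H_1\}\le e^{-2Nx^2}.$$
*The same bound holds for $\nu-\hat\nu_t$.*

### CS-LEA: Layered Elimination with Audits

All stores start empty, and ties are broken by a fixed order. In round $t$, let $\mathcal F_0$ be the family of nonempty subsets of $A_t$. Perform the following steps for $s=0,1,2,\ldots$ until the round ends.

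1. Find a *leader* $L_s\in\arg\max_{S\in\mathcal F_s}R_S(\hat\mu^s)$.
2. Set $\mathcal F_{s+1}=\{S\in\mathcal F_s:\ R_S(\hat\mu^s)\ge R_{L_s}(\hat\mu^s)-2f(\varepsilon_s)\}$.
3. Find $V_s\in\arg\max_{S\in\mathcal F_{s+1}}u_{s+1}(S)$.
4. **Audit.** With probability $\min\{1,4h_s/t\}$, pull $L_s$ or $V_s$ according to a fair coin, put the observations in store $s$, and end the round.
5. **Explore.** Otherwise, if $u_{s+1}(V_s)>h_s/t$, pull $V_s$, put the observations in store $s+1$, increase $N_i^{s+1}$ by one for each $i\in V_s$, and end the round.
6. Otherwise, enter layer $s+1$.

The loop terminates because the audit is certain once $4h_s\ge t$. The horizon is never used. By steps 3–5, whenever round $t$ enters a layer $s\ge1$,
$$t>h_s\qquad\text{and}\qquad u_s(S)\le\frac{h_s}{4t}\quad\text{for all }S\in\mathcal F_s.\tag{2}$$

Three features of the design matter.

- *Exploration is triggered by the union bound itself.* If $u_s(S)$ is large because $S$ has many uncertain arms, then one pull of $S$ samples all of them. The size of $S$ therefore cancels from the number of explorations.
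- *The counters $N^s$ do not depend on store $s$.* Without this, the least sampled arms of a set could be precisely its unluckiest ones, and the union bound would be invalid.
- *Audits correct the sets selected using store $s$.* The sets $L_s$ and $V_s$ tend to contain overestimated arms. Audits remove these errors without changing $N^s$.

## 4 Regret Analysis of CS-LEA

Fix $T$ and an availability sequence. Let $d_t$ be the layer in which round $t$ ends. Let $B_{s,t}$ maximize the true reward over $\mathcal F_{s,t}$, with ties broken by the fixed order. For $s\le d_t$, define
$$e_{s,t}=\max\big\{|\hat\mu^s_{i,t}-\mu_i|:\ i\in B_{s,t}\cup L_{s,t}\cup V_{s,t}\big\},$$
and put $e_{s,t}=0$ for $s>d_t$. The optimal super-arm may be eliminated, but these errors control the resulting loss.

**Observation 2.** *Under Property 3, every round satisfies $\Delta_t\le4f(1)$ and*
$$\Delta_t\le4f(\varepsilon_{d_t})+2\sum_{s\ge1}f(e_{s,t})\,\mathbf 1\{e_{s,t}>\varepsilon_s\}.$$

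**Theorem 1.** *There is a universal constant $K$ such that, under Property 2, CS-LEA satisfies*
$$\mathbb E\sum_{t=1}^T\Delta_t\,\mathbf 1\{\Delta_t\ge\eta\}\le K\,\frac{C^2k}{\eta}\,\ell\Big(\frac{T\eta^2}{C^2k}\Big)$$
*for every $T$, every availability sequence and every $\eta>0$. In particular,*
$$\mathcal R(T)\le K\,\frac{C^2k}{\Delta_{\min}}\,\ell\Big(\frac{T\Delta_{\min}^2}{C^2k}\Big).$$

*Proof.* Put $\ell_s=\ell(T/h_s)$. We use three lemmas, proved in Appendix B.

**Lemma 1.** *For $s\ge0$, we have $\mathbb E\,|\{t\le T:d_t=s\}|\le9h_s\ell_s$.*

For the next lemma, take independent copies $X_t^s$ of $X_t$, one for each pair $(s,t)$. If round $t$ feeds store $s$, let it observe coordinates of $X_t^s$. The store is chosen before the outcomes are seen, so the law of the process is unchanged. Draw the random numbers for step 4 in advance, independently for each $(s,t)$. Let $\mathcal G_s$ be generated by all these random numbers and all $X_t^r$ with $r<s$.

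**Lemma 2.** *For $s\ge1$, the event $\{d_t\ge s\}$ and the counters $N^s_{i,t}$ are $\mathcal G_s$-measurable. On that event, so are $\mathcal F_{s,t}$ and $B_{s,t}$.*

**Lemma 3.** *For $s\ge1$ and $y\ge1$, we have $\sum_{t\le T}\mathbb P\{e_{s,t}>y\varepsilon_s\}\le h_s\ell_se^{-y^2}$.*

Lemma 3 is the central estimate. It involves neither the number of super-arms nor their sizes.

**Putting everything together.** Let $c_s=\varepsilon_sh_s\ell_s=k2^s\ell_s$. Since $\ell_{q-j}\le\ell_q+j\log4$ and $\ell_{q+j}\le\ell_q$,
$$\sum_{s=0}^qc_s\le k2^q(2\ell_q+2\log4)\le5c_q,\qquad c_{q+j}\le2^jc_q.\tag{3}$$
Integrating the tail in Lemma 3 gives, for $y\ge1$,
$$\mathbb E\sum_{t\le T}e_{s,t}\mathbf 1\{e_{s,t}>y\varepsilon_s\}\le c_s\Big(ye^{-y^2}+\int_y^\infty e^{-z^2}dz\Big)\le\tfrac32\,c_s\,ye^{-y^2}.\tag{4}$$
By Observation 2, $\Delta_t\le CD_t$, where
$$D_t=4\varepsilon_{d_t}+2\sum_{s\ge1}e_{s,t}\mathbf 1\{e_{s,t}>\varepsilon_s\}.$$

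Since $\Delta_t\le4C$, we may assume $\eta\le4C$. Let $q$ be the least integer with $14C\varepsilon_q\le\eta$. Then $q\ge1$ and $2^q<28C/\eta$. Set $y_s=1$ for $s\le q$ and $y_{q+j}=2^{j/2}$ for $j\ge1$. Define
$$D'_t=4\varepsilon_{d_t}\mathbf 1\{d_t\le q\}+2\sum_{s\ge1}e_{s,t}\mathbf 1\{e_{s,t}>y_s\varepsilon_s\}.$$
The discarded terms satisfy
$$D_t-D'_t\le2\varepsilon_q+2\varepsilon_q\sum_{j\ge1}2^{-j/2}\le7\varepsilon_q\le\frac{\eta}{2C}.$$
Hence $\Delta_t\ge\eta$ implies $\Delta_t\le2CD'_t$. By Lemma 1, (3) and (4),
$$\mathbb E\sum_{t\le T}D'_t\le\Big(36+\frac3e\Big)5c_q+3c_q\sum_{j\ge1}2^{3j/2}e^{-2^j}\le190\,c_q ,$$
because the last series is less than $1$. Finally, $c_q\le(28Ck/\eta)\,\ell\big(T\eta^2/(C^2k)\big)$. The theorem follows with $K=2\cdot190\cdot28$. ∎

The same estimates give the instance-independent bounds.

**Theorem 2.** *Under Property 2, CS-LEA has $\mathcal R(T)\le250\,C\sqrt{kT}$ for all $T$. Under Property 3, it has $\mathcal R(T)\le500\,Tf(\sqrt{k/T})$ for all $T\ge k$.*

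*Proof.* For $T<k$, the first claim follows from $\Delta_t\le4C$. Let $T\ge k$, and let $q$ be the largest integer with $h_q\le T$. By (2), no layer beyond $q$ is entered. With $w=T/h_q\ge1$,
$$c_q=\sqrt{kT}\,\frac{\ell(w)}{\sqrt w}\le\frac2{\sqrt e}\sqrt{kT}.$$
Lemma 1, (3) and (4) now give
$$\mathbb E\sum_{t\le T}D_t\le(36+3/e)\,5c_q\le250\sqrt{kT},$$
which proves the first claim.

The three lemmas do not use Property 2, so this estimate also holds under Property 3. Put $z_0=\sqrt{k/T}$. Subadditivity gives $f(z)\le\lceil z/z_0\rceil f(z_0)\le2zf(z_0)/z_0$ for $z\ge z_0$. Every argument of $f$ that contributes to the displayed bound in Observation 2 is at least $\varepsilon_q\ge z_0$. Thus $\Delta_t\le2D_tf(z_0)/z_0$, and the second claim follows. ∎

For nonnegative rewards,
$$\gamma\beta\,\mathrm{opt}_{A_t}-R_{S_t}(\mu)\le\Delta_t\mathbf 1\{\Delta_t\ge\Delta^\gamma_{\min}\}.$$
So both theorems also bound $\mathcal R^{\gamma,\beta}$, with $\Delta^\gamma_{\min}$ in place of $\Delta_{\min}$. The proofs also allow $\mathcal F_0$ to be any nonempty family of super-arms fixed in advance for each round, such as the available paths in a graph.

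CS-LEA evaluates every member of $\mathcal F_0$, which can take exponential time. For the oracle model, consider the following variant of CS-UCB, which we call CS-UCB⁺. It keeps one store, with counts $n_{i,t}$ and averages $\hat\mu_{i,t}$. It pulls the set returned by the oracle on $(A_t,\bar\mu_t)$, where
$$\bar\mu_{i,t}=\min\Big\{1,\ \hat\mu_{i,t}+\sqrt{\log(t/n_{i,t})/n_{i,t}}\Big\},$$
and $\bar\mu_{i,t}=1$ if $n_{i,t}=0$.

**Theorem 3.** *For nonnegative rewards with Properties 1 and 2, CS-UCB⁺ satisfies*
$$\mathcal R^{\gamma,\beta}(T)\le\min\Big\{146\,C\sqrt{kT\log(ek)},\ \ \frac{144\,C^2k}{\Delta^\gamma_{\min}}\,\ell\Big(\frac{T(\Delta^\gamma_{\min})^2}{C^2}\Big)\Big\}.$$
*The same bounds hold under adaptive availability.*

## 5 Lower Bounds

**Theorem 4.** *Let $T\ge k$ and $0<\theta\le1/2$. Let $f$ be nondecreasing and subadditive, with $f(0)=0<f(\theta)$. For every algorithm there is an instance with Properties 1 and 3 such that $\Delta_{\min}=f(\theta)/2$, $\sigma\le2$, and*
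$$\mathcal R(T)\ge\frac{kf(\theta)}{64\,\theta^2}\log\Big(1+\frac{T\theta^2}{2k}\Big).$$

Taking $\theta=\frac12\sqrt{k/T}$ gives $\mathcal R(T)\ge Tf(\sqrt{k/T})/300$, which matches both parts of Theorem 2. Taking $f(z)=Cz$ and $\theta=2\Delta/C$ gives $\Delta_{\min}=\Delta$ and
$$\mathcal R(T)\ge\frac{C^2k}{128\Delta}\log\Big(1+\frac{2T\Delta^2}{C^2k}\Big).$$
This matches Theorem 1 for all $\frac C4\sqrt{k/T}\le\Delta\le\frac C4$. For smaller $\Delta$, the minimax regret over instances with $\Delta_{\min}\ge\Delta$ is therefore $\Theta(C\sqrt{kT})$.

We next explain the difference between Theorems 2 and 3. A *black-box* algorithm accesses the reward functions only through queries. A query is either a call to an exact, $(1,1)$-oracle on any pair $(A,x)$, or an evaluation of any $R_S(x)$.

**Theorem 5.** *There are universal constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $T\ge k\log k$. In each case below, every algorithm has expected regret at least $c\,C\sqrt{kT\log k}$ on some instance with nonnegative rewards and Properties 1 and 2.*

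*(a) The algorithm is black-box and makes at most $Q$ queries, where $T+Q\le\exp(k^{1/3})$. The availability set can be taken to be constant.*

*(b) The algorithm is unrestricted and knows the reward functions, but availability is adaptive.*

The instances in Theorem 5 give the useful super-arms an additive reward offset $Ck$. The model permits this, and it serves to make all other super-arms unprofitable.

## 6 Related Work

Kleinberg, Niculescu-Mizil and Sharma [KNS10] analyzed stochastic sleeping bandits with one pull per round. For classical bandits, the rates in Theorems 1 and 2 are those of MOSS [AB09], which has an anytime version [DP16].

For additive rewards and super-arms of size at most $m$, Kveton et al. [KWAS15] prove regret $O(\sqrt{mkT\log T})$. Their analysis also shares the cost of a pull among its uncertain arms. Ye et al. [YWLL25] adapt MOSS to cardinality constraints without sleeping and obtain $O(\sqrt{mkT}\log m)$ for $m\le k/2$. Huang, Hu and Pan [HHP26] obtain $\tilde O(\sqrt{mkT})$ for a Thompson sampling variant with sleeping arms. These bounds exploit additivity, and we do not claim to improve them. Merlis and Mannor [MM20] give lower bounds for smooth rewards that are tight up to logarithmic factors.

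The closest works are [AGGN21] and [CWYW16], which use the same maximum-norm smoothness as we do. The instance-dependent bound in [CWYW16] has a separate gap for each base arm, and it can be smaller than ours when those gaps differ widely. Our optimality statement concerns bounds in terms of $k$, $T$, $C$ and $\Delta_{\min}$.

Several of our tools are borrowed.

- Separate stores that preserve independence come from Auer [Aue02] and SupLinUCB [CLRS11]. Li, Wang and Zhou [LWZ19] combined them with varying confidence levels.
- Following the best surviving action is the idea behind median elimination [EMM06].
- Indices with $\log(t/n)$ go back to Lai [Lai87], and Theorem 3 is a direct adaptation of the MOSS analysis.
- Theorem 4 combines blocks of two available arms, as in [KNS10], with the two-point argument of [BPR13].
- Theorem 5(b) uses arms with limited lifetimes, as in mortal bandits [CKRU08]. Adaptive action sets are also known to increase the regret of linear bandits [Jin26].

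To our knowledge, the new ingredients are the combination of the risk $u_s$ with audits in Lemmas 1–3, and the separations in Theorem 5.

## 7 Conclusion and Future Work

Under maximum-norm Lipschitz continuity, sleeping arms and nonlinear combinatorial rewards together cost only a constant factor over the classical $k$-armed bandit. This holds both in the worst case and as a function of $\Delta_{\min}$. Black-box access and adaptive availability each cost a further factor of order $\sqrt{\log k}$, in the ranges of Theorem 5.

We have not optimized the constants or run experiments. It remains to identify structured reward classes for which the rate $C\sqrt{kT}$ is attainable in polynomial time. We also leave open the exact instance-dependent rate for a general modulus $f$.

## References

- [AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
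- [AGGN21] K. Abhishek, G. Ghalme, S. Gujar, Y. Narahari. Sleeping combinatorial bandits. arXiv:2106.01624.
- [Aue02] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR 3, 2002.
- [BPR13] S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. COLT 2013.
- [CKRU08] D. Chakrabarti, R. Kumar, F. Radlinski, E. Upfal. Mortal multi-armed bandits. NIPS 2008.
- [CLRS11] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.
- [CWYW16] W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR 17, 2016.
- [DP16] R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. ICML 2016.
- [EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7, 2006.
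- [HHP26] Z. Huang, B. Hu, J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277.
- [Jin26] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- [KNS10] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning 80, 2010.
- [KWAS15] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS 2015.
- [Lai87] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics 15, 1987.
- [LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- [LWZ19] Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT 2019.
- [MM20] N. Merlis, S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. COLT 2020.
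- [YWLL25] Z. Ye, R. Wang, X. Liu, S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.

## Appendix A: Preliminaries

We use four standard inequalities.

- **Hoeffding's lemma.** If $\xi\in[0,1]$ has mean $\nu$, then $\mathbb Ee^{\lambda(\xi-\nu)}\le e^{\lambda^2/8}$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
- **Kolmogorov's inequality.** Partial sums $W_r$ of independent centered variables satisfy $\mathbb P\{\max_{r\le n}|W_r|\ge a\}\le\operatorname{Var}(W_n)/a^2$.
- **Bretagnolle–Huber inequality** [LS20, Theorem 14.2]. For probability measures $P,P'$ and any event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

## Appendix B: Omitted Proofs

### Proof of Observation 1

By Hoeffding's lemma, $M_t=\exp\big(4xn_t(\hat\nu_t-\nu)-2x^2n_t\big)$ is a supermartingale with $M_1=1$. If $n_t\ge N$ and $\hat\nu_t-\nu\ge x$, then $M_t\ge e^{2Nx^2}$. Apply Ville's inequality conditionally on $\mathcal H_1$. For the other tail, replace $\xi_t$ by $1-\xi_t$. ∎

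### Proof of Observation 2

Drop the index $t$, and write $R(S)=R_S(\mu)$. Then
$$\Delta_t=\sum_{s<d}\big(R(B_s)-R(B_{s+1})\big)+R(B_d)-R(S_t).$$
Consider $s<d$. If $e_s\le\varepsilon_s$, then
$$R_{B_s}(\hat\mu^s)\ge R(B_s)-f(\varepsilon_s)\ge R(L_s)-f(\varepsilon_s)\ge R_{L_s}(\hat\mu^s)-2f(\varepsilon_s).$$
So $B_s\in\mathcal F_{s+1}$, and the $s$-th term is zero. Whatever the value of $e_s$, we have $L_s\in\mathcal F_{s+1}$ and $R_{L_s}(\hat\mu^s)\ge R_{B_s}(\hat\mu^s)$. Hence the term is at most $R(B_s)-R(L_s)\le2f(e_s)$.

The pulled set is $L_d$ or $V_d$, and both lie in $\mathcal F_{d+1}$. Therefore
$$R(B_d)-R(S_t)\le2f(\varepsilon_d)+2f(e_d)\le4f(\varepsilon_d)+2f(e_d)\mathbf 1\{e_d>\varepsilon_d\}.$$
Summing gives the displayed bound, since $e_0\le1=\varepsilon_0$.

Finally, $S_t\in\mathcal F_1$, so $R_{S_t}(\hat\mu^0)\ge R_{B_0}(\hat\mu^0)-2f(1)$. Replacing $\hat\mu^0$ by $\mu$ changes each reward by at most $f(1)$, which gives $\Delta_t\le4f(1)$. ∎

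### Proof of Lemma 1

By (1), the expected number of audits in layer $s$ is at most $4h_s\ell_s$.

An exploration in layer $s$ requires $t>4h_s$, so we may assume that $\delta:=h_s/T<1$. In such a round $u_{s+1}(V_s)>\delta$, and hence
$$\sum_{i\in V_s}\min\big\{1,\ \delta^{-1}e^{-N_i^{s+1}\varepsilon_{s+1}^2}\big\}\ge1 .$$
The round then increases every counter in this sum. Each pair consisting of an arm and a counter value therefore appears at most once. The number of explorations is at most
$$k\sum_{n\ge0}\min\{1,\delta^{-1}e^{-n\varepsilon_{s+1}^2}\}\le k\Big(1+\frac{1+\log(1/\delta)}{\varepsilon_{s+1}^2}\Big)=k+4h_s\ell_s\le5h_s\ell_s .$$
Adding the two counts proves the lemma. ∎

### Proof of Lemma 2

Let $\Sigma_t$ consist of stores $0,\ldots,s-1$ and counters $N^1,\ldots,N^s$ at the start of round $t$. We show by induction that $\Sigma_t$ is $\mathcal G_s$-measurable. The initial state is deterministic.

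In round $t$, layers $0,\ldots,s-1$ read only $\Sigma_t$, the fixed set $A_t$, and their random numbers. These data determine whether layer $s$ is entered, and if so with which family $\mathcal F_{s,t}$. There are three cases.

1. The round feeds a store $r<s$. The update is determined by the same data together with $X_t^r$.
2. The round explores in layer $s-1$. The set $V_{s-1}$ determines the update of $N^s$. The outcomes go to store $s$, which is not part of $\Sigma_{t+1}$.
3. The round enters layer $s$. It can change only stores $r\ge s$ and counters $N^r$ with $r\ge s+1$, so $\Sigma_{t+1}=\Sigma_t$.

In each case $\Sigma_{t+1}$ is $\mathcal G_s$-measurable. The set $B_{s,t}$ is a function of $\mathcal F_{s,t}$ and the fixed vector $\mu$. ∎

### Proof of Lemma 3

Write $\varepsilon=\varepsilon_s$ and $h=h_s$. Let $\mathcal H_t$ be generated by $\mathcal G_s$ and all $X^r_{t'}$ with $r\ge s$ and $t'<t$. The choices in round $t$ are $\mathcal H_t$-measurable, and $X_t^s$ is independent of $\mathcal H_t$. So Observation 1 applies to each arm in store $s$, with $\mathcal H_1=\mathcal G_s$.

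Suppose that $d_t\ge s$ and that $i$ belongs to a member of $\mathcal F_{s,t}$. Then (2) gives
$$n^s_{i,t}\,\varepsilon^2\ge N^s_{i,t}\,\varepsilon^2\ge\log(4t/h)>1.\tag{5}$$

*Errors in $B_{s,t}$.* Condition on $\mathcal G_s$ and work on the event $\{d_t\ge s\}$. By Lemma 2, the set $B_{s,t}$ and its counters are then fixed. By Observation 1, the probability that some arm of $B_{s,t}$ has error above $y\varepsilon$ is at most
$$2\sum_{i\in B_{s,t}}e^{-2N^s_{i,t}\varepsilon^2y^2}\le2e^{-y^2}u_s(B_{s,t})\le\frac h{2t}e^{-y^2}.$$
The first inequality uses $2ab\ge a+b$ for $a,b\ge1$. Summing over $h<t\le T$ gives at most $\frac12h(\ell_s-1)e^{-y^2}$.

*Errors in $L_{s,t}\cup V_{s,t}$.* Let $W_t$ be the event that $d_t\ge s$ and some arm of $L_{s,t}\cup V_{s,t}$ has error above $y\varepsilon$. On $W_t$, let $i_t$ be the first such arm. Let $H_t\subseteq W_t$ be the event that, in addition, the round audits in layer $s$ and pulls a set containing $i_t$.

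The event $W_t$, the arm $i_t$ and the two sets are determined before the random numbers for $(s,t)$ are used. Since $t>h$ on $W_t$,
$$\mathbb P(H_t)\ge\tfrac12\min\{1,4h/t\}\,\mathbb P(W_t)\ge\frac h{2t}\,\mathbb P(W_t).$$

On $H_t$, charge the amount $2t/h$ to the pair $(i_t,n)$, where $n=n^s_{i_t,t}$. By (5), we have $n>4^s$, and the charge is at most $\frac12e^{n\varepsilon^2}$. The audit adds an observation of $i_t$ to store $s$, so each pair is charged at most once. By Observation 1, a given pair $(i,n)$ is charged with probability at most $2e^{-2n\varepsilon^2y^2}$. Therefore
$$\sum_{t\le T}\mathbb P(W_t)\le\mathbb E\sum_{t\le T}\frac{2t}h\mathbf 1_{H_t}\le k\sum_{n>4^s}e^{-n\varepsilon^2y^2}\le k\int_{4^s}^\infty e^{-z\varepsilon^2y^2}dz\le he^{-y^2}.$$
The two contributions add up to at most $h\ell_se^{-y^2}$. ∎

### Proof of Theorem 3

Let $O_t$ be the event that the oracle succeeds, and put $g_t=\gamma\,\mathrm{opt}_{A_t}-R_{S_t}(\mu)$. Rewards are nonnegative, and $O_t$ has conditional probability at least $\beta$. So the regret is at most $\mathbb E\sum_tg_t\mathbf 1_{O_t}$. Define
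$$Z_t=\max_{i\in[k]}(\mu_i-\bar\mu_{i,t})^+,\qquad Y_t=\max_{i\in S_t}(\bar\mu_{i,t}-\mu_i)^+,\qquad M_t=\max\{Y_t,Z_t\}\le1.$$
Properties 1 and 2 imply $R_S(x)-R_S(y)\le C\max_{i\in S}(x_i-y_i)^+$. Thus, on $O_t$,
$$\gamma\,\mathrm{opt}_{A_t}\le R_{S_t}(\bar\mu_t)+CZ_t\le R_{S_t}(\mu)+C(Y_t+Z_t),$$
and so $g_t\le2CM_t$. Fix $z\in(0,1]$. Observation 1 applies below whether or not availability is adaptive.

*Underestimates.* For $N\le n_{i,t}<2N$, the squared bonus is at least $\log^+(t/(2N))/(2N)$. Hence
$$\mathbb P\{N\le n_{i,t}<2N,\ \mu_i-\bar\mu_{i,t}\ge z\}\le\frac{2N}te^{-2Nz^2}\le\frac2t\int_N^{2N}e^{-vz^2}dv .$$
Summing over $N=1,2,4,\ldots$ and over $i$ gives $\mathbb P\{Z_t\ge z\}\le2k/(tz^2)$. By (1), $\sum_t\mathbb P\{Z_t\ge z\}\le2k\,\ell(Tz^2)/z^2$.

*Overestimates.* If $Y_t\ge z$, then some $i\in S_t$, with $n=n_{i,t}$, satisfies one of
$$n=0,\qquad\log(T/n)\ge nz^2/4,\qquad\hat\mu_{i,t}-\mu_i\ge z/2 .$$
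Each pair $(i,n)$ arises at most once. The second condition forces $n\le4\ell(Tz^2)/z^2$. For a given pair, the third has probability at most $e^{-nz^2/2}$. So
$$\sum_t\mathbb P\{Y_t\ge z\}\le k\Big(1+\frac{4\ell(Tz^2)}{z^2}+\frac2{z^2}\Big)\le\frac{7k\,\ell(Tz^2)}{z^2}.$$

Together, $\sum_t\mathbb P\{M_t\ge z\}\le9k\,\ell(Tz^2)/z^2$ for all $z>0$. For $z\ge x$ we have $\ell(Tz^2)\le\ell(Tx^2)+2\log(z/x)$, so integrating the tail gives
$$\mathbb E\sum_tM_t\mathbf 1\{M_t\ge x\}\le\frac{9k}x\big(2\ell(Tx^2)+2\big)\le\frac{36k}x\ell(Tx^2).$$
The choice $x=\Delta^\gamma_{\min}/(2C)$ gives the instance-dependent bound.

For any $x>0$, the regret is also at most $2CTx+72Ck\,\ell(Tx^2)/x$. Take $x=\sqrt{k\log(ek)/T}$, for which $\ell(Tx^2)\le2\log(ek)$. ∎

### Proof of Theorem 4

Arms $j<k$ are independent Bernoulli variables with means $(1\pm\theta)/2$, and arm $k$ always returns $0$. Put $g=f(\theta)/2$ and
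$$R_{\{j\}}(x)=f\Big(\big(x_j-\tfrac{1-\theta}2\big)^+\Big)\ \ (j<k),\qquad R_{\{k\}}=g,\qquad R_S=0\ \ (|S|\ge2).$$
Properties 1 and 3 hold because $f$ is nondecreasing and subadditive. All true rewards lie in $\{0,g,2g\}$, so $\Delta_{\min}=g$ and $\sigma\le2$.

Let $n=\lfloor T/(k-1)\rfloor\ge T/(2k)$. Offer $\{j,k\}$ during the $j$-th block of $n$ rounds, and offer $\{k\}$ in any remaining rounds.

Fix all signs except the $j$-th, and let $P_\pm$ be the two resulting laws. Let $N$ count the rounds with $j\in S_t$. The regret in block $j$ equals $gN$ under $P_-$, and it is at least $g(n-N)$ under $P_+$. By the chain rule,
$$\mathrm{KL}(P_-,P_+)=\theta\log\frac{1+\theta}{1-\theta}\cdot\mathbb E_-N\le v:=4\theta^2\,\mathbb E_-N .$$
Apply the Bretagnolle–Huber inequality to $\{N\ge n/2\}$. The two expected block regrets then sum to at least
$$g\max\Big\{\mathbb E_-N,\ \frac n4e^{-v}\Big\}=\frac g{4\theta^2}\max\{v,\ n\theta^2e^{-v}\}\ge\frac g{8\theta^2}\log(1+n\theta^2).$$
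For the last step, note that $w=\frac12\log(1+n\theta^2)$ satisfies $we^w\le e^{2w}-1=n\theta^2$. So $v\le w$ implies $n\theta^2e^{-v}\ge w$.

Average over uniformly random signs and sum over the $k-1\ge k/2$ blocks. Some choice of signs attains the stated bound. ∎

### Proof of Theorem 5

Both parts use the following experiment. Let $m\ge16$ and $T\ge m\log m$, and set
$$n=\lceil2T/m\rceil\le3T/m,\qquad\alpha=\sqrt{\frac{\log m}{128\,n}}\le\frac14 .$$
Then $\alpha T\ge\sqrt{mT\log m/384}$.

Draw independent signs $z_1,\ldots,z_m$ with $\mathbb P\{z_j=1\}=p\in[m^{-1/4},1/2]$. A learner samples indices adaptively. Each sample of $j$ is an independent sign that equals $z_j$ with probability $\frac12+\alpha$. By Bayes' rule, the posterior of $z$ is always a product measure.

Call $j$ *open* if it has fewer than $n$ samples and both values of $z_j$ have posterior probability at least $\frac12e^{-16}m^{-1/2}$.

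**Lemma 4.** *With probability at least $3/4$, at least $m/4$ indices are open at every moment when fewer than $T$ samples have been drawn.*

*Proof.* Generate the samples in advance, and let $W_j(r)$ be the sum of the first $r$ samples of $j$. Call $j$ *exceptional* if $\max_{r\le n}|W_j(r)|>2\alpha n+4\sqrt n$. By Kolmogorov's inequality applied conditionally on $z_j$, this has probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ there are at most $m/4$ exceptional indices.

At most $T/n\le m/2$ indices have $n$ or more samples. So at least $m/4$ indices are not exceptional and have fewer than $n$ samples. For each of them, the absolute log-likelihood ratio is at most
$$(2\alpha n+4\sqrt n)\log\frac{1+2\alpha}{1-2\alpha}\le16\alpha^2n+32\alpha\sqrt n\le32\alpha^2n+16=\tfrac14\log m+16 .$$
The prior odds of either sign are at least $m^{-1/4}$. So the posterior odds are at least $e^{-16}m^{-1/2}$, and the index is open. ∎

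When at least $m/4$ indices are open, any given assignment of signs to them has posterior probability at most
$$\pi_m=\exp(-e^{-16}\sqrt m/8).$$
Call a round *early* if fewer than $T$ individual outcomes were observed before it. Every round yields at least one outcome, so the early rounds together yield at least $T$ outcomes.

**Part (a).** Take $m=\lfloor k/2\rfloor$ and $p=1/2$. Split $[2m]$ into $m$ pairs, and let $A_t=[2m]$. The sign $z_j$ selects one member of pair $j$. Let $G_z$ be the set of selected arms. Outcomes are independent Bernoulli variables, with mean $\frac12+\alpha$ on $G_z$ and mean $\frac12-\alpha$ elsewhere. Each outcome observed in pair $j$ is then equivalent to one sample of $z_j$.

Define
$$R^z_S(x)=\begin{cases}C\big(k+\min_{i\in S}x_i\big)&\text{if $S$ is one of the $m$ pairs, or $S=G_z$},\\0&\text{otherwise.}\end{cases}$$
Let $R^0$ be the same reward without the special set $G_z$, and fix a deterministic exact oracle for $R^0$. The oracle for $R^z$ returns $G_z$ if it is the unique maximizer, and otherwise returns the answer for $R^0$. This oracle is exact.

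For a given query, at most one value of $z$ produces an answer different from the answer for $R^0$. This is clear for evaluations. For an oracle call $(A,x)$, suppose that $G_z$ is the unique maximizer. Then $G_z\subseteq A$, which determines $z_j$ for every pair not contained in $A$. For a pair $P\subseteq A$, we have $\min_{i\in G_z}x_i>\min_{i\in P}x_i$, so the selected member is the one with the larger coordinate. Thus each query amounts to at most one guess of $z$. We also count a pull of any set $G_{z'}$ as the guess $z'$.

Now run the algorithm with outcomes drawn according to $z$, but with queries answered for $R^0$. This is an instance of the experiment above. By Lemma 4 and a union bound over the guesses, the probability of a correct guess before the outcomes of the last early round are revealed is at most
$$\tfrac14+(T+Q)\pi_m\le\tfrac12$$
for large $k$.

If no such guess is correct, this run agrees with the true run throughout the early rounds, and $G_z$ is not pulled in them. A pair costs $2C\alpha$ and yields two outcomes. Any other set costs at least $Ck$ and yields at most $k$ outcomes. Each outcome therefore costs at least $C\alpha$. The expected regret, averaged over $z$, is at least $C\alpha T/2$.

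**Part (b).** Take $m=k$ and $p=k^{-1/4}$. Outcomes are independent Bernoulli variables with means $\frac12+\alpha z_i$. Call arm $i$ *good* if $z_i=1$. Let $R_{\{i\}}(x)=C(k+x_i)$, and let $R_S=0$ for $|S|\ge2$.

In an early round, offer the arms that have been observed fewer than $n$ times. There are at least $k/2$ of them. In later rounds, offer all arms.

Let $\tau$ be the last early round. Whether a round is $\tau$ is known once its super-arm is chosen, before its outcomes are seen. All arms that are open at that moment belong to $A_\tau$. By Lemma 4, $A_\tau$ contains a good arm with probability at least $\frac34-\pi_k$. That arm is then available in every early round.

By Markov's inequality, there are at most $8pk$ good arms with probability at least $7/8$. In that case, good singletons are pulled at most $8pkn\le24pT\le T/2$ times in early rounds, for large $k$.

For large $k$, both events hold with probability at least $1/2$. At least $T/2$ early outcomes then come from pulls that are not good singletons, and each such outcome costs at least $C\alpha$. The expected regret, averaged over $z$, is at least $C\alpha T/4$.

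In both parts, some fixed $z$ attains at least the average. The bound $\alpha T\ge\sqrt{mT\log m/384}$ completes the proof. ∎
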